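# Evaluation limits for filled function methods on Gaussian polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a filled function method can lower a high-dimensional objective when its parameters may be adjusted by any rule. The objective is $h(x,c(x))$, where $x$ ranges over any Borel subset of the unit ball of $R^n$ and $h$ is known and Lipschitz in its second argument. The $O(n)$ components of $c$ are independent isotropic Gaussian polynomials with a common law. One evaluation returns $c$ and one vector–Jacobian product. We prove that every method with at most $\delta(\varepsilon)n$ evaluations is matched, up to $\varepsilon$ in expected value, by a method with $O(\varepsilon^{-4})$ evaluations. The latter may need unlimited computation. For permutation-symmetric problems and large $n$, it needs only $O(n)$ further operations and a precomputed table. For one polynomial on the sphere, conditioned to have a given critical point, we determine the lowest value reachable from that point with $\delta n$ evaluations. In the homogeneous case of degree at least three, with high probability such a method finds a lower point from only an exponentially small fraction of the deep local minimizers.

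**Key words:** Global optimization, Filled function, Local minimizer, Composite function, Gaussian polynomial, Oracle complexity

## 1. Introduction

A common strategy in global optimization is to alternate local descent with a step that leaves the current local minimizer for a lower basin. Tunneling (Levy and Gómez, 1985) and the filled function method (Ge, 1990; Ge and Qin, 1987) take this step by descending on a transformed objective. Xu et al. (2001) gave general families of such transformations, both for smooth functions and for non-smooth composite functions $f(x)+h(c(x))$. They closed by proposing that the parameters be adjusted dynamically. This raises the question of how much can be gained from better transformations, better parameter rules and more cycles.

We study this question for Gaussian polynomial data, which give standard examples with exponentially many local minimizers (Auffinger et al., 2013; Subag, 2017). Any filled function method learns about the problem only through the values and derivatives it requests. We therefore count evaluations and leave everything else unrestricted.

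For one polynomial on the sphere or the cube, algorithms built from orthogonal increments were developed by Subag (2021), Montanari (2019) and El Alaoui et al. (2021). For even polynomials, Huang and Sellke (2021) proved matching limits for algorithms that are Lipschitz in the coefficients. Analogous results are known for projection pursuit (Huang et al., 2026) and for random equations (Montanari and Subag, 2026). These results use rotational or product structure, and they cover boundedly many Lipschitz iterations. They do not cover a method that compares values, restarts, and runs for a time growing with $n$. Reductions of general first order methods, such as that of Celentano et al. (2020), also keep the number of iterations fixed. Lower bounds for growing numbers of adaptive evaluations are known for problems of linear algebra (Simchowitz et al., 2018; Chewi et al., 2023).

Our main result, Theorem 4.2, requires no structure of the feasible set or of the outer function. Any method with $\delta n$ evaluations can be replaced by one with boundedly many. The two outputs have exactly the same distribution, and the values of $c$ at the output are close. Spin glasses under arbitrary constraints, random equations and random inequalities are all special cases. The replacement need not be computationally efficient, but for symmetric problems it can be made so after preprocessing (Theorem 5.2). We also solve, on the sphere and within the same budget, the problem of leaving a given local minimizer (Theorem 3.2 and Corollary 3.3).

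Several tools are borrowed. Conditioning on adaptive Gaussian observations is used as in Bolthausen (2014), and projected Gaussian vectors are completed as in Li and Wei (2022). Reading successive gradients as a Brownian motion is the idea behind incremental message passing (Montanari, 2019; El Alaoui et al., 2021). The step-by-step coupling is that of Marton (1986) and Talagrand (1996). The new step is to draw a short summary of a long run in advance, and then drive a simulation of that run with delayed answers to a few true evaluations.

Section 2 fixes the model. Section 3 treats escape from a local minimizer of a smooth function. Sections 4 and 5 treat composite functions, first in general and then under symmetry.

## 2. Definitions and assumptions

Fix a non-constant polynomial $\xi(t)=\sum_{p=0}^d\gamma_p^2t^p$ and a number $\Lambda\ge1$. The letter $C$ denotes constants that depend only on $\xi$ and $\Lambda$. For a vector $a$ we write $a^j=(a_1,\dots,a_j,0,\dots,0)$.

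DEFINITION 2.1. *A Gaussian polynomial with kernel $\xi$ is $\sum_\alpha\kappa_\alpha g_\alpha x^\alpha$, where $\kappa_\alpha^2=\gamma_{|\alpha|}^2|\alpha|!/\alpha!$ and the coefficients $g_\alpha$ are independent $N(0,1/n)$.*

Its covariance is $\xi(x^Ty)/n$, so it has the same form in every orthonormal basis. The normalization $1/n$ is kept whatever the number of variables, and indices with $\kappa_\alpha=0$ are ignored. The weights $\kappa'_\alpha$ of the kernel $\xi'$ satisfy

$$\kappa'_\alpha=\kappa_{\alpha+e_i}\quad\text{whenever }\alpha_i=0.\tag{2.1}$$

Let $c:R^n\to R^m$, with $m\le\Lambda n$, have independent components with kernel $\xi$. The problem is to minimize

$$F(x)=h(x,c(x)),\qquad x\in\mathcal X,\tag{2.2}$$

where $\mathcal X$ is a nonempty Borel subset of the unit ball. We assume that $h$ is Borel, that $h(\cdot,0)$ is bounded, and that each $h(x,\cdot)$ is $L$-Lipschitz. The composite form $f+h(c)$ is obtained by letting $f$ be one of the components.

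DEFINITION 2.2. *An evaluation at $(x,v)\in R^n\times R^m$ returns $c(x)$ and $Dc(x)^Tv$. A method with $N$ evaluations chooses $N$ such pairs and then an output in the unit ball. Each choice is a measurable function of the earlier answers and of independent randomness. The method may know $\xi$, $h$ and $\mathcal X$.*

The filled functions of Xu et al. (2001) are functions of $F(x)$ and $\|x-x_k^*\|$. A value and a chain-rule gradient or subgradient of any of them cost at most two evaluations. Definition 2.2 thus covers their first order implementations, with any line search, restart rule and parameter rule. A full Jacobian costs $m$ evaluations.

LEMMA 2.3. *Let $\Gamma$ be a matrix with at most $r$ rows and $r$ columns. Suppose its entries are independent Gaussian polynomials in at most $r$ variables, all with kernel $\xi$ or all with kernel $\xi'$. Let $[\Gamma]$ be the largest operator norm of $\Gamma(a)$ and of its first three derivatives over $\|a\|\le2$. Then*

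$$P\big([\Gamma]>C\sqrt{r/n}+s\big)\le e^{-ns^2/C},\qquad s>0.$$

*This remains true after an orthogonal projection of the coefficient vector, for example after deleting some coefficients.*

*Proof.* Each homogeneous part can be represented by a tensor with independent $N(0,1/n)$ entries. A net argument bounds its expected injective norm by $C\sqrt{r/n}$. The quantity $[\Gamma]$ is a $C$-Lipschitz seminorm of the coefficients, so by Jensen's inequality a projection does not increase its mean. Gaussian concentration gives the tail bound (see Vershynin, 2018). □

DEFINITION 2.4. *An exploration with $N$ rounds consists of orthonormal vectors $u_1,\dots,u_N\in R^n$, orthonormal vectors $v_1,\dots,v_M\in R^m$ with $1\le M\le N$, and $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_N$. Write $U_j$ and $V_j$ for the spans of the vectors with index at most $j$. We require that:*

(i) *$\mathcal F_0$ is independent of $c$;*

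(ii) *$u_j$ and $v_j$ are $\mathcal F_{j-1}$-measurable;*

(iii) *$\mathcal F_j$ is generated by $\mathcal F_{j-1}$, by all evaluations at pairs in $U_j\times V_j$, and by new independent randomness.*

We write $U$ and $V$ for the matrices with columns $u_j$ and $v_l$. A method with $N-1<n$ evaluations yields an exploration with $M=\min(N,m)$ for which $U_N$ contains the output. To obtain it, orthonormalize the points and then the output, and likewise the multipliers, inserting arbitrary new directions when necessary.

LEMMA 2.5. *Complete the vectors with index at most $j$ to $\mathcal F_{j-1}$-measurable orthonormal bases. Let $g_{\alpha,r}$ be the coefficients of $v_r^Tc$ in the basis $(u_i)$. For $j\ge2$, call $g_{\alpha,r}$ old if $\alpha$ has degree zero in the variables $j,\dots,n$, or if it has degree one in them and $v_r\in V_{j-1}$. For $j=1$ no coefficient is old. Given $\mathcal F_{j-1}$, the coefficients that are not old are independent $N(0,1/n)$.*

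*Proof.* The evaluations of the earlier rounds are equivalent to the old coefficients. Each round therefore observes the projection of an isotropic Gaussian vector onto a larger subspace, which is determined by the past. By induction on $j$, the complementary projection is conditionally an isotropic Gaussian vector. □

## 3. Escape from a local minimizer in smooth optimization

In this section $m=1$, we write $f$ for $c$, and $f$ is minimized over the unit sphere. Fix a unit vector $x^*$ and a polynomial $\varphi$ that contains only powers present in $\xi$. Let $P_\varphi$ be the law of $f$ conditioned on

$$f(tx^*)=\varphi(t)\ \text{ for all }t,\qquad\nabla f(x^*)\text{ is parallel to }x^*.$$

Under $P_\varphi$ the point $x^*$ is critical on the sphere, with Hessian

$$H=\sqrt{\xi''(1)}\,J-\varphi'(1)I.\tag{3.1}$$

Here $J$ is a Gaussian orthogonal ensemble of size $n-1$ with off-diagonal variance $1/n$. So $x^*$ is a local minimizer with high probability when $-\varphi'(1)>2\sqrt{\xi''(1)}$.

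For $|t|<1$ define

$$s_t(q)=\xi'(q)-\frac{\xi'(t)^2}{\xi'(1)},\qquad\rho_t=\inf_{t^2<q\le1}\frac{s_t(q)}{q-t^2},\qquad R(t)=\int_{t^2}^1\sqrt{\max\{\rho_t,\xi''(q)\}}\,dq.$$

The Cauchy–Schwarz inequality gives $s_t(t^2)\ge0$. For $t=\pm1$ use the same $s_t$ and put $R(t)=0$. Finally let

$$\Psi(t)=\varphi(t)-R(t).$$

Restricting $f$ to a slice $\{y:y^Tx^*=t\}$ is a standard device (Ben Arous et al., 2020). The number $R(t)$ is the known algorithmic value of the restricted spherical model (Subag, 2021; Huang and Sellke, 2021). We show that it also limits methods that evaluate anywhere, up to $\delta n$ times.

LEMMA 3.1. *For $t^2=q_1\le\dots\le q_N=1$, put $\sigma_1^2=s_t(q_1)$ and $\sigma_j^2=\xi'(q_j)-\xi'(q_{j-1})$ for $j\ge2$.*

(i) *If $\sum_{i\ge j}y_i^2\le1-q_j$ for all $j$, then $\sum_j\sigma_j|y_j|\le R(t)$.*

(ii) *The supremum of $\sum_{j<N}\sigma_j\sqrt{q_{j+1}-q_j}$ over all such finite sequences is $R(t)$. In particular $R(t)\le\sqrt{\xi'(1)}$.*

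*Proof.* We may assume $|t|<1$. Let $q_*$ be the smallest $q\in[t^2,1]$ with $s_t(q)=\rho_t(q-t^2)$. By convexity of $s_t$, we have $\xi''\le\rho_t$ on $[t^2,q_*]$ and $\xi''\ge\rho_t$ on $(q_*,1]$.

For $\zeta>0$ put $\omega=\zeta+\sqrt{\max\{\rho_t,\xi''\}}$. This function is non-decreasing, and constant on $[t^2,q_*]$. Summation by parts gives

$$\sum_j\omega(q_j)y_j^2\le\sum_{j<N}\omega(q_j)(q_{j+1}-q_j)\le R(t)+\zeta.$$

Monotonicity gives

$$\sum_j\frac{\sigma_j^2}{\omega(q_j)}\le\frac{s_t(q_*)}{\omega(t^2)}+\int_{q_*}^1\frac{\xi''}{\omega}\,dq\le R(t).$$

The Cauchy–Schwarz inequality and $\zeta\to0$ prove (i), and hence the upper bound in (ii).

For the lower bound, if $q_*>t^2$, begin with $q_{j+1}=t^2+s_t(q_j)/\rho_t$. This sequence increases to $q_*$, and its $j$th term contributes $\sqrt{\rho_t}\,(q_{j+1}-q_j)$. Stop close to $q_*$ and continue to $1$ in small equal steps. The remaining terms form a Riemann sum for $\int\sqrt{\xi''}$. □

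THEOREM 3.2. *Let $\varepsilon>0$.*

(i) *There are $\delta>0$ and $n_0$, depending only on $\xi$, $\varepsilon$ and a bound for the coefficients of $\varphi$, with the following property. Let $n\ge n_0$, and let a method that knows $x^*$ and $\varphi$ return a unit vector $y$ after at most $\delta n$ evaluations. Then, with $P_\varphi$-probability at least $1-e^{-\delta n}$,*

$$f(y)\ge\Psi(t)-\varepsilon\quad\text{for some }t\in[-1,1]\text{ with }|t-y^Tx^*|\le\varepsilon.$$

(ii) *For each $t\in[-1,1]$, a method whose number of evaluations depends only on $\xi,t,\varepsilon$ returns a unit vector $y$ with $f(y)\le\Psi(t)+\varepsilon$, with $P_\varphi$-probability tending to one.*

*Proof.* Consider an exploration with $N$ rounds and $u_1=x^*$. The conditioning concerns only the first round, so Lemma 2.5 remains valid for $j\ge2$.

Fix a unit vector $a\in R^N$ and put $t=a_1$, $z_j=Ua^j$ and $q_j=\|a^j\|^2$. Let $\Pi_j$ be the projection onto $U_j^\perp$. Put $d_1=\Pi_1\nabla f(z_1)$ and, for $j\ge2$,

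$$d_j=\Pi_j\big(\nabla f(z_j)-\nabla f(z_{j-1})\big),\qquad r_j=f(z_j)-f(z_{j-1})-\nabla f(z_{j-1})^T(z_j-z_{j-1}).$$

Since $\nabla f(z_{j-1})^Tu_j=\sum_{i<j}d_i^Tu_j$, we have the identity

$$f(z_N)=\varphi(t)+\sum_{j\ge1}d_j^Tz_N+\sum_{j\ge2}r_j.\tag{3.2}$$

For $j\ge2$, neither $d_j$ nor $r_j$ involves an old coefficient. Given $\mathcal F_{j-1}$, the vector $d_j$ is $N(0,\sigma_j^2\Pi_j/n)$ by (2.1). The number $r_j$ is centred Gaussian with variance at most $(\xi(q_j)-\xi(q_{j-1}))/n$. Hence $|\sum r_j|\le\zeta$ except with probability $2e^{-n\zeta^2/C}$.

Before conditioning, $\Pi_1\nabla f(tx^*)$ and $\Pi_1\nabla f(t'x^*)$ have covariance $\xi'(tt')\Pi_1/n$, and they are independent of the values of $f$ on the line through $x^*$. Conditioning at $t'=1$ shows that $d_1$ is $N(0,\sigma_1^2\Pi_1/n)$.

(i) Take the exploration generated by $x^*$ and the method, so that $N\le\delta n+2$. Adding independent components in $U_j$, write $d_j=\sigma_j\Pi_jg_j$, where $g_j$ is $N(0,I/n)$ and independent of the past. The matrix with columns $\Pi_jg_j$ is the matrix with columns $g_j$ minus $U$ times a triangular $N\times N$ Gaussian matrix. Except with probability $2e^{-n\zeta^2/2}$, its norm is therefore at most

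$$\lambda=1+3\sqrt{N/n}+2\zeta.$$

For $i\ge j$ we have $z_N^T\Pi_ig_i=(z_N-z_j)^T\Pi_ig_i$. So the numbers $y_i=z_N^T\Pi_ig_i/\lambda$ satisfy the hypothesis of Lemma 3.1(i), and (3.2) gives

$$f(Ua)\ge\varphi(a_1)-\lambda R(a_1)-\zeta.$$

Apply this to all points of a $\zeta$-net of the unit sphere of $R^N$, of size at most $(3/\zeta)^N$. Under $P_\varphi$, the function $f$ is $\varphi(x^Tx^*)$ plus a projected Gaussian polynomial. By Lemma 2.3 its Lipschitz constant is bounded outside an exponentially small event. The output is within $\zeta$ of $Ua$ for some net point $a$. Choosing first $\zeta$ and then $\delta$ small proves (i).

(ii) Choose a nearly optimal sequence in Lemma 3.1(ii), and put $a_1=t$ and $a_{j+1}=\sqrt{q_{j+1}-q_j}$. Evaluate at $z_j$ and set $u_{j+1}=-d_j/\|d_j\|$, taking any new direction if $d_j=0$. Then $d_j^Tz_N=-\|d_j\|a_{j+1}$ for $j<N$, and $d_N^Tz_N=0$. Since $\|d_j\|\to\sigma_j$ in probability, (3.2) shows that $y=z_N$ has the required value. □

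Thus $\inf_t\Psi(t)$ is the limiting value reachable from $x^*$. It is approached by moving radially to a point $tx^*$ and then along boundedly many orthogonal segments.

Now let $\xi(t)=t^p$ with $p\ge3$. The minimum of $f$ converges to a constant $-E_0$, where $E_0>E_\infty=2\sqrt{(p-1)/p}$ (Auffinger et al., 2013; Subag, 2017). For $E\in(E_\infty,E_0)$, let $Z$ be the number of critical points with value below $-E$. We use the theorem of Subag (2017) that $\mathbb EZ^2/(\mathbb EZ)^2\to1$.

COROLLARY 3.3. *Let $\xi(t)=t^p$, $p\ge3$, and $E\in(E_\infty,E_0)$. There is $\delta>0$ such that the following holds for any method that receives a starting point and makes at most $\delta n$ evaluations. With probability tending to one, it returns a unit vector lower than its starting point for at most a fraction $e^{-\delta n}$ of the local minimizers with value below $-E$.*

*Proof.* By Lemma 2.3 we may ignore values below a constant $-K$. Call a critical point *exceptional* if it is not a local minimizer or if the method succeeds from it. Work under $P_\varphi$ with $\varphi(t)=ut^p$ and $u\in[-K,-E]$. Here $s_t(t^2)=0$ and $R(t)=E_\infty(1-|t|^p)$, so

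$$\Psi(t)-u\ge(E-E_\infty)(1-|t|^p).\tag{3.3}$$

Put $\theta=p(E-E_\infty)/2$. Outside an exponentially small event, $H\succeq\theta I$ in (3.1) and the first three derivatives of $f$ are bounded. Then $f\ge u$ on caps of fixed radius about $x^*$ and, by homogeneity, about $-x^*$. Theorem 3.2(i) and (3.3) exclude a lower output outside these caps. So $x^*$ is exceptional with probability at most $e^{-\delta'n}$, uniformly in $u$ and $x^*$.

By the Kac–Rice formula, the expected number of critical points with a measurable property $\mathcal A$ is a constant multiple of the integral of

$$e^{-nu^2/2}\,\mathbb E_\varphi\big[|\det H|\,1_{\mathcal A}\big]$$

over $u$ and $x^*$. Let $T=\sum_i\log\max\{|\lambda_i(H)|,\theta\}$. Then $|\det H|\le e^T$, with equality with probability tending to one. Moreover $T$ is a Lipschitz function of standard Gaussian variables, with a constant independent of $n$. Gaussian concentration shows that $\mathbb E_\varphi(\det H)^2/(\mathbb E_\varphi|\det H|)^2$ is bounded.

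By the Cauchy–Schwarz inequality, the expected number of exceptional points with value in $[-K,-E]$ is $O(e^{-\delta'n/2})\,\mathbb EZ$. Markov's inequality and $Z/\mathbb EZ\to1$ finish the proof. □

The corollary also applies to the coercive polynomial $F(x)=f(x)+\|x\|^{2p}/2$ on $R^n$. On the ray through a unit vector $y$ with $f(y)<0$, its minimum is $-f(y)^2/2$. Hence the negative local minimizers of the two problems correspond, in the same order.

## 4. Methods with boundedly many evaluations for non-smooth optimization

We return to problem (2.2). The first step is to express what an exploration sees through two Gaussian objects whose law does not depend on the exploration.

LEMMA 4.1. *After independent variables are added in each round, every exploration carries independent polynomial maps $S:R^N\to R^m$ and $\Gamma:R^N\to R^{M\times n}$. Their entries are independent Gaussian polynomials with kernels $\xi$ and $\xi'$, respectively. Write $\Gamma_l$ for the rows of $\Gamma$. Then:*

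(i) *The coefficients in the increment $S(a^j)-S(a^{j-1})$ belong to round $j$, and those in $\Gamma_l(a^j)-\Gamma_l(a^{j-1})$ to round $\max(j,l)$. For $j=1$ nothing is subtracted. The coefficients of round $t$ are $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*

(ii) *For all $a\in R^N$,*

$$c(Ua)=S(a)+V\Gamma(a)Ua+Ve(a),\qquad\mathbb E\sup_{\|a\|\le2}\|e(a)\|\le C\sqrt{N/n}.$$

(iii) *For a given $a$, the increments up to round $t$ can be computed from the added variables and the evaluations at $(Ua^j,v_l)$ with $j,l\le t$.*

*Proof.* For a multi-index $\alpha$ in $N$ variables, let $j(\alpha)$ be the least $j\ge1$ such that $\alpha$ is supported in $\{1,\dots,j\}$. Below, each symbol $\zeta$ is a new independent $N(0,1/n)$ variable. In round $j$ define

$$S_\alpha=\sum_{r>\min(j,M)}g_{\alpha,r}v_r+\sum_{r\le\min(j,M)}\zeta_{\alpha,r}v_r\qquad\text{if }j(\alpha)=j,$$

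$$\Gamma_{\alpha,l}=\sum_{i>j}g_{\alpha+e_i,l}u_i+\sum_{i\le j}\zeta_{\alpha,l,i}u_i\qquad\text{if }\max(j(\alpha),l)=j.$$

These vectors do not depend on how the bases are completed. Call $g_{\alpha,r}$ a *remainder* of round $j$ if $j(\alpha)=j$, $r\le\min(j,M)$, and either $r=j$ or $\alpha_j\ge2$.

The coefficients $g$ in the two displays and the remainders are distinct, and none of them is old. By Lemma 2.5, the maps

$$S(a)=\sum_\alpha\kappa_\alpha a^\alpha S_\alpha,\qquad\Gamma_l(a)=\sum_\alpha\kappa'_\alpha a^\alpha\Gamma_{\alpha,l}$$

have the stated law and satisfy (i).

For (ii), consider a term $\kappa_\alpha a^\alpha g_{\alpha,r}v_r$ of $c(Ua)$, and let $i=j(\alpha)$.

- If $r>\min(i,M)$, it is a term of $S(a)$.
- If $r\le M$, $r<i$ and $\alpha_i=1$, put $\alpha'=\alpha-e_i$. By (2.1) the term equals $\kappa'_{\alpha'}a^{\alpha'}(\Gamma_{\alpha',r}^Tu_i)a_iv_r$, which is a term of $V\Gamma(a)Ua$.
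- Otherwise its coefficient is a remainder.

This accounts for all terms of $S(a)+V\Gamma(a)Ua$ except those containing a variable $\zeta$. So $e(a)=e_0(a)-e_1(a)-e_2(a)a$, where $e_0,e_1,e_2$ collect the remainders, the $\zeta_{\alpha,r}$ and the $\zeta_{\alpha,l,i}$. Each is a Gaussian polynomial vector or matrix, with all dimensions at most $N$ and some coefficients deleted. Lemma 2.3 gives the bound.

For (iii), apart from the added variables, the two increments are the projection of $c(Ua^j)-c(Ua^{j-1})$ onto $V_j^\perp$ and the projection of $(Dc(Ua^j)-Dc(Ua^{j-1}))^Tv_l$ onto $U_{\max(j,l)}^\perp$. □

THEOREM 4.2. *Let $1\le N<n$ and $k\ge1$ be integers. For every method $\mathcal A$ with $N$ evaluations there is a method $\mathcal A'$ with at most $4k^2$ evaluations that has the following property. A run of $\mathcal A$ on an instance $c$ and a run of $\mathcal A'$ on an instance $c'$ can be coupled so that they return the same point $x$ and*

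$$\mathbb E\|c(x)-c'(x)\|\le C\left(\frac1{\sqrt k}+\sqrt{\frac Nn\log\frac{en}N}\right).\tag{4.1}$$

*Proof.* We may assume $N>4k^2$. Increasing $N$ by one, let $\mathcal A$ generate an exploration with $N$ rounds whose span contains $x$. Put $\eta=\sqrt{N/n}$.

*Step 1: a summary of the run.* Write $x=Ua$ and $b=\Gamma(a)x$. Round each coordinate of $(a,b)$ to the nearest point of $n^{-1/2}(\mathbb Z+\frac12)$, and call the result $\Theta=(\hat a,\hat b)$. No coordinate of $\Theta$ is zero, and both rounding errors have norm at most $\eta/2$. Lemmas 2.3 and 4.1 give

$$\mathbb E\|c(x)-S(\hat a)-V\hat b\|+\mathbb E\|\Gamma(\hat a)x-\hat b\|\le C\eta,\qquad\mathbb E\|\hat b\|^2\le C.\tag{4.2}$$

An integer random variable with variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. Summing over the coordinates and using concavity, we see that the entropy of $\Theta$ satisfies

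$$\mathcal H(\Theta)\le CN\log(en/N).\tag{4.3}$$

*Step 2: the Gaussian variables that matter.* Fix a possible value $\theta=(\hat a,\hat b)$, but do not yet condition on $\Theta=\theta$. Put

$$q=\|\hat a\|^2,\qquad\beta=\|\hat b\|,\qquad s_j=\|\hat a^j\|^2/q,\qquad r_j=\|\hat b^j\|^2/\beta^2,$$

with $r_0=0$ and $r_j=1$ for $j\ge M$. Define measures on $[0,1]$ by $\mu[0,s]=\xi(qs)$ and $\nu[0,s]=\xi'(qs)$.

A white noise with intensity $\mu$ assigns to each set $A$ a vector with law $N(0,\mu(A)I/n)$, additively, and independently on disjoint sets. Independent values prescribed on a finite partition can be *filled in* to a white noise. To do so, use the prescribed values on step functions and an independent white noise on their orthogonal complement.

The increments in Lemma 4.1(i) are independent. We may therefore fill in two independent white noises, $W$ in $R^m$ with intensity $\mu$ and $G$ in $R^n$ with intensity $dr\otimes\nu$, such that

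$$W[0,s_j]=S(\hat a^j),\qquad G\big((0,r_l]\times[0,s_j]\big)=\beta^{-1}\sum_{i\le l}\hat b_i\Gamma_i(\hat a^j).\tag{4.4}$$

Let $\mathcal R_t$ be the region $[0,s_t]$ for $W$ together with $(0,r_t]\times[0,s_t]$ for $G$, and let $\mathcal R_0$ be empty. By Lemma 4.1(i), the noise outside $\mathcal R_t$ is independent of the $\sigma$-field generated by $\mathcal F_t$ and the noise inside.

Let $I_0=\{0\}$ and $I_J=((J-1)/k,J/k]$ for $1\le J\le k$. Put $\tau_J^2=\mu(I_J)$ and $\sigma_J^2=\nu(I_J)$. The *grid variables*

$$Z_J=\frac{W(I_J)}{\tau_J},\qquad Z_{KJ}=\frac{\sqrt k\,G(I_K\times I_J)}{\sigma_J}\qquad(0\le J\le k,\ 1\le K\le k)$$

are independent $N(0,I/n)$. When a denominator vanishes, take a new independent vector instead.

Let $Z^{(t)}$ list the grid variables whose cell meets $\mathcal R_t$ but not $\mathcal R_{t-1}$. Let $X_t=(u_t,v_t)$, omitting $v_t$ if $t>M$. In the sequence

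$$X_1,\ Z^{(1)},\ X_2,\ Z^{(2)},\ \dots,\ X_N,\ Z^{(N)},\ x,\tag{4.5}$$

each $Z^{(t)}$ is independent of all its predecessors. At most $2k-1$ of the lists are nonempty. Let $1=t_1<\dots<t_T=N$ consist of their indices together with $N$, so that $T\le2k$.

Now let $Q_\theta$ be the law of all these objects conditioned on $\Theta=\theta$. Its relative entropy with respect to the unconditioned law is $-\log P(\Theta=\theta)$. Let $Q_t$ be the conditional law of $Z^{(t)}$ under $Q_\theta$, given its predecessors.

Talagrand (1996) proved that any law $Q$ on a Euclidean space can be coupled to $\gamma=N(0,I/n)$ with mean squared distance at most $(2/n)\,\mathrm{KL}(Q\|\gamma)$. The chain rule for relative entropy therefore gives

$$\sum_t\mathbb E_{Q_\theta}\,\mathcal W_2^2(Q_t,\gamma)\le-\frac2n\log P(\Theta=\theta),\tag{4.6}$$

where $\mathcal W_2$ is the quadratic transport distance. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

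*Step 3: the new method.* The method $\mathcal A'$ draws $\theta$ from the law of $\Theta$ and then simulates (4.5) under $Q_\theta$. It samples each $X_t$, and finally $x$, from its conditional law using a private seed. We choose these laws so that the frames are always orthonormal. The lists $Z^{(t)}$ are produced from the true instance $c'$, as follows.

Put $z_t=U\hat a^t$ and $w_t=V\hat b^t$, with $z_0=0$, $w_0=0$ and $t_0=0$. Both vectors are known once $X_t$ has been sampled. At time $t_i$ write

$$z_{t_i}-z_{t_{i-1}}=a'_iu'_i,\qquad w_{t_i}-w_{t_{i-1}}=b'_iv'_i,$$

with unit vectors $u'_i,v'_i$ and $a'_i,b'_i>0$. The second relation is omitted once $t_{i-1}\ge M$. These vectors form an exploration of $c'$ with $T$ rounds, and $a',b'$ depend only on $\theta$.

Let $S',\Gamma'$ be the maps of Lemma 4.1 for this exploration. Define white noises $W',G'$ as in (4.4), using $S',\Gamma',a',b'$ and the division points $s_{t_i},r_{t_i}$. They have the same intensities as $W,G$. Given $\theta$, they are independent of the private seed. By Lemma 4.1(iii), at time $t_i$ the method can compute them on $\mathcal R_{t_i}$. In all it needs at most $T^2\le4k^2$ evaluations.

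Let $Z'$ denote the grid variables of $W',G'$, and shift them by one cell:

$$\tilde Z_0=Z'_0,\qquad\tilde Z_J=Z'_{J-1},\qquad\tilde Z_{K0}=Z'_{K-1,0},\qquad\tilde Z_{KJ}=Z'_{K-1,J-1}\qquad(J,K\ge2).$$

For indices with $J=1$ or $K=1$, let $\tilde Z$ be a private $N(0,I/n)$ vector.

If a cell meets $\mathcal R_t$, then its shifted cell lies entirely in $\mathcal R_t$. Hence the list $\tilde Z^{(t)}$ is available at time $t$. It has law $\gamma$ and is independent of the simulated predecessors, because these depend only on the seed and the earlier lists $\tilde Z$. The method obtains $Z^{(t)}$ from $\tilde Z^{(t)}$ through an optimal coupling of $\gamma$ with $Q_t$.

The simulated sequence thus has law $Q_\theta$. Complete it to a whole run by conditional sampling. Averaged over $\theta$, this run has exactly the law of a run of $\mathcal A$, and $\mathcal A'$ returns its output $x$. Let $\Delta^2$ be the sum of $\|Z-\tilde Z\|^2$ over all grid indices. By (4.6) and (4.3),

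$$\mathbb E\Delta^2\le C\frac Nn\log\frac{en}N.\tag{4.7}$$

*Step 4: comparison of the values.* We have $U'a'=z_N$, $V'b'=V\hat b$ and $\|x-z_N\|\le\eta$. Lemmas 4.1(ii) and 2.3, applied to the second exploration, give

$$\mathbb E\|c'(x)-S'(a')-V\hat b\|\le C\eta+\mathbb E\|\Gamma'(a')x-b'\|.\tag{4.8}$$

In view of (4.2), it remains to bound $S(\hat a)-S'(a')$ and $\Gamma'(a')x-b'$.

For the first, $S(\hat a)=\sum_J\tau_JZ_J$ and $S'(a')=\sum_J\tau_JZ'_J$. Their difference is

$$\sum_{J=0}^k\tau_J(Z_J-\tilde Z_J)+\Big[\tau_1\tilde Z_1+\sum_{J=1}^{k-1}(\tau_{J+1}-\tau_J)Z'_J-\tau_kZ'_k\Big].\tag{4.9}$$

The first sum has norm at most $C\Delta$. Convexity of $\xi$ gives $\tau_1\le\dots\le\tau_k\le C/\sqrt k$. Given $\theta$, the bracket is therefore Gaussian with variance at most $2\tau_k^2/n$ in each coordinate. Thus

$$\mathbb E\|S(\hat a)-S'(a')\|\le C(\mathbb E\Delta+k^{-1/2}).\tag{4.10}$$

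For the second, define linear functionals of step functions $\psi$ on $(0,1]$ by

$$\ell(\psi)=x^TG(\psi\otimes1)-\beta\!\int\!\psi,\qquad\ell'(\psi)=x^TG'(\psi\otimes1)-\beta\!\int\!\psi.$$

Let $\mathcal P$, $\mathcal P'$ and $\mathcal G$ be the partitions with division points $r_l$, $r_{t_i}$ and $K/k$. A subscript denotes the $L^2$ dual norm on the step functions of a partition. Testing on normalized indicators gives

$$\|\ell\|_{\mathcal P}=\|\Gamma(\hat a)x-\hat b\|,\qquad\|\ell'\|_{\mathcal P'}=\|\Gamma'(a')x-b'\|.$$

If $\psi$ is orthogonal to the step functions of $\mathcal P$, then $\int\psi=0$, and $G(\psi\otimes1)$ depends only on the filling noise. That noise is independent of $x$, also under $Q_\theta$. So $\mathbb E\,\ell(\psi)^2\le C\|\psi\|^2/n$, given $\theta$.

If $\psi$ is orthogonal to the step functions of $\mathcal G$, then $G'(\psi\otimes1)$ is independent of the seed and of all $Z'$, hence of $x$. The same bound then holds for $\ell'(\psi)$.

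Projecting the normalized indicators of one partition onto the step functions of the other, we obtain

$$\mathbb E\|\ell\|_{\mathcal G}\le\mathbb E\|\ell\|_{\mathcal P}+C\sqrt{k/n},\qquad\mathbb E\|\ell'\|_{\mathcal P'}\le\mathbb E\|\ell'\|_{\mathcal G}+C\sqrt{k/n}.\tag{4.11}$$

Let $\chi_K=\sqrt k\,1_{I_K}$. Then $\ell(\chi_K)=x^T\sum_J\sigma_JZ_{KJ}-\beta/\sqrt k$, and similarly for $\ell'$. For $K<k$,

$$\ell(\chi_{K+1})-\ell'(\chi_K)=x^T\sum_J\sigma_J(Z_{K+1,J}-\tilde Z_{K+1,J})+x^TB_K,$$

where

$$B_K=\sigma_1\tilde Z_{K+1,1}+\sum_{J=1}^{k-1}(\sigma_{J+1}-\sigma_J)Z'_{KJ}-\sigma_kZ'_{Kk}.$$

The first terms, taken over all $K$, have Euclidean norm at most $C\Delta$. Given $\theta$, the $B_K$ are independent Gaussian vectors. By convexity of $\xi'$, their variance is at most $C/(kn)$ in each coordinate. The matrix with rows $B_K$ therefore has expected operator norm at most $C/\sqrt k$.

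Finally, the variables $Z'_{kJ}$ are never used in the simulation, so they are independent of $x$. Hence $\mathbb E|\ell'(\chi_k)|\le C/\sqrt n+\mathbb E\beta/\sqrt k$. Altogether,

$$\mathbb E\|\ell'\|_{\mathcal G}\le\mathbb E\|\ell\|_{\mathcal G}+C(\mathbb E\Delta+k^{-1/2}).$$

With (4.2) and (4.11), this bounds $\mathbb E\|\Gamma'(a')x-b'\|$ by $C(\eta+\mathbb E\Delta+k^{-1/2})$. Combining this with (4.2), (4.7), (4.8) and (4.10) gives (4.1). □

The theorem mentions neither $h$ nor $\mathcal X$. Since the two outputs coincide, feasibility is preserved exactly.

COROLLARY 4.3. *Let $F_N^*$ be the infimum of $\mathbb EF(x)$ over methods with at most $N$ evaluations and output in $\mathcal X$. For $1\le N<n$ and $k\ge1$,*

$$F^*_{4k^2}\le F_N^*+CL\left(\frac1{\sqrt k}+\sqrt{\frac Nn\log\frac{en}N}\right).$$

*Proof.* In the coupling of Theorem 4.2, $|h(x,c(x))-h(x,c'(x))|\le L\|c(x)-c'(x)\|$. □

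So raising the budget from order $\varepsilon^{-4}$ to order $\varepsilon^2n/\log(1/\varepsilon)$ lowers the best expected value by at most $L\varepsilon$, uniformly in $h$ and $\mathcal X$.

## 5. Methods with linear cost for symmetric problems

The conditional sampling in Section 4 may be very expensive. Under symmetry it can all be done before the instance is seen.

Divide the coordinates of $R^n$, and those of $R^m$, into at most $r$ groups each. Call a permutation *admissible* if it preserves every group. In this section we assume that $\mathcal X$ and $h$ are invariant under admissible permutations, applied separately to $x$ and to $c$. This covers one polynomial on a box or a sphere, and sums of identical penalties for random equations or inequalities. An operation means an arithmetic operation, a square root, a comparison, a memory access or a Gaussian sample.

LEMMA 5.1. *Fix $K$ and $\zeta>0$. Let $Y$ be a matrix with at most $\Lambda n$ rows, divided into at most $r$ groups, with at most $K$ columns and Frobenius norm at most $K$. Let $G,G'$ be independent matrices of equal size, with the same rows as $Y$, at most $K$ columns and independent $N(0,1/n)$ entries. In $O(n)$ operations one can find an admissible permutation $\rho$ of the rows such that*

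$$\|\rho Y-Y\|_F+\|\rho G-G'\|_F\le\zeta$$

*with probability tending to one, uniformly in $Y$.*

*Proof.* Let $A$ be a large constant. Leave fixed the rows of $Y$ with norm above $A/\sqrt n$; there are at most $K^2n/A^2$ of them. Sort the other indices into classes, by their group and by the grid cube of side $1/(A\sqrt n)$ that contains the row of $Y$. There are boundedly many classes, and any permutation within classes satisfies $\|\rho Y-Y\|_F^2\le\Lambda K/A^2$.

Within each class, sort the rows of $G$ and $G'$ with norm at most $A/\sqrt n$ into cubes of the same side. Corresponding counts have the same binomial law, so they differ by $o(n)$ in probability. Match rows in equal cubes as far as possible, and match the rest arbitrarily within their class.

Rows matched in equal cubes contribute at most $\Lambda K/A^2$ to $\|\rho G-G'\|_F^2$. The remaining rows number at most $\epsilon_An+o(n)$, where $\epsilon_A\to0$ as $A\to\infty$. By uniform integrability of squared Gaussian variables, any such set of rows has small total squared norm. Take $A$ large. □

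THEOREM 5.2. *Under the symmetry assumption, for each $\varepsilon\in(0,1)$ there are $\delta>0$, $K$ and $n_0$, depending only on $\xi,\Lambda,r,\varepsilon$, with the following property. Let $n\ge n_0$, and let a method with at most $\delta n$ evaluations return $x\in\mathcal X$. Then there is a method that returns $x''\in\mathcal X$ with*

$$\mathbb EF(x'')\le\mathbb EF(x)+L\varepsilon.$$

*It uses at most $C\varepsilon^{-4}$ evaluations, $Kn$ further operations, and a table of $Kn$ numbers prepared independently of the instance.*

*Proof.* Take $k$ of order $\varepsilon^{-2}$ and $\delta$ small enough that the right side of (4.1) is at most $\varepsilon/2$ for $N=\lfloor\delta n\rfloor$. Add idle evaluations so that the given method makes exactly $N>4k^2$.

To prepare the table, run the method $\mathcal A'$ of Theorem 4.2 on a privately generated instance $c'$. Record $x$, $a'$ and the vectors $u'_j,v'_l$. Record also the increments of $S'(a'^j)$ and $\Gamma'_l(a'^j)$, dropping those of variance zero and normalizing the others to have law $N(0,I/n)$. Call the frame vectors and the normalized increments *columns*. Their number is bounded in terms of $k$.

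On the true instance $c''$, maintain admissible permutations $\pi$ of $R^n$ and $\bar\pi$ of $R^m$, initially the identity. In round $j\le T$, do the following.

1. Obtain $u''_j$ and $v''_j$ by orthonormalizing $\pi u'_j$ and $\bar\pi v'_j$ against the earlier frame vectors.
2. Compute the normalized increments of round $j$ for the same vector $a'$, using Lemma 4.1(iii).
3. Apply Lemma 5.1 in $R^n$ and in $R^m$. For $Y$ take the permuted table columns of the earlier rounds and the permuted frame vector of round $j$. For $G$ take the permuted table increments of round $j$, and for $G'$ the new increments. Compose $\pi$ and $\bar\pi$ with the permutations found.

Return $x''=\pi x$, which lies in $\mathcal X$. This takes at most $4k^2$ evaluations and $O(n)$ operations.

The table increments of round $j$ are independent of $Y$ and of the current permutations, since these use only earlier table data. The new increments are independent of the whole table and of the past. Also $\|Y\|_F$ is bounded in terms of $k$ with probability tending to one. So Lemma 5.1 applies in every round.

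Each round moves the earlier table columns by at most $\zeta$, and the permuted table frames are exactly orthonormal. By induction, with probability tending to one, every new column ends within $C_k\zeta$ of the corresponding permuted table column. Here $C_k$ does not depend on $n$ or $\zeta$.

By Lemma 4.1(ii), $c'(U'a')$ and $c''(U''a')$ are given by the same polynomial expression in their respective columns, up to errors with mean $O(\sqrt{k/n})$. This expression commutes with the permutations. Moreover $\|x-U'a'\|\le\sqrt{(N+1)/n}$. Lemma 2.3 controls both this displacement and the contribution of the exceptional event. Therefore

$$\mathbb E\|c''(\pi x)-\bar\pi c'(x)\|\le C\sqrt\delta+C_k\zeta+o(1).$$

Choose $\delta$, $\zeta$ and $n_0$ so that this is at most $\varepsilon/2$. The invariance of $h$ and (4.1) complete the proof. □

## 6. Concluding remarks

For the Gaussian problems of Section 2, we have bounded what dynamic adjustment of parameters can achieve within $\delta n$ evaluations. No transformation or parameter rule gains more than $L\varepsilon$ in expectation over the best method with $O(\varepsilon^{-4})$ evaluations, whatever the feasible set. On the sphere, the value reachable from a given critical point is $\inf_t\Psi(t)$. For homogeneous polynomials of degree at least three, the escape step fails within this budget at almost every deep local minimizer.

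The results have three limits. Nothing is claimed for more than $\delta n$ evaluations. The methods of Sections 4 and 5 are not themselves descent methods on a filled function. The table of Section 5 may be expensive to prepare. It would be useful to know for which feasible sets the optimal value can be reached by descent on an explicit filled function.

## References

1. Auffinger, A., Ben Arous, G. and Černý, J. (2013), Random Matrices and Complexity of Spin Glasses, *Communications on Pure and Applied Mathematics* 66: 165–201.
2. Ben Arous, G., Subag, E. and Zeitouni, O. (2020), Geometry and Temperature Chaos in Mixed Spherical Spin Glasses at Low Temperature: The Perturbative Regime, *Communications on Pure and Applied Mathematics* 73: 1732–1828.
3. Bolthausen, E. (2014), An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model, *Communications in Mathematical Physics* 325: 333–366.
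4. Celentano, M., Montanari, A. and Wu, Y. (2020), The Estimation Error of General First Order Methods, in *Proceedings of COLT 2020*.
5. Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023), Query Lower Bounds for Log-Concave Sampling, in *Proceedings of FOCS 2023*.
6. El Alaoui, A., Montanari, A. and Sellke, M. (2021), Optimization of Mean-Field Spin Glasses, *Annals of Probability* 49: 2922–2960.
7. Ge, R.P. (1990), A Filled Function Method for Finding a Global Minimizer of a Function of Several Variables, *Mathematical Programming* 46: 191–204.
8. Ge, R.P. and Qin, Y.F. (1987), A Class of Filled Functions for Finding a Global Minimizer of a Function of Several Variables, *Journal of Optimization Theory and Applications* 54: 241–252.
9. Huang, B. and Sellke, M. (2021), Tight Lipschitz Hardness for Optimizing Mean Field Spin Glasses, arXiv:2110.07847.
10. Huang, B., Sellke, M. and Sun, N. (2026), Algorithmic Threshold for High-Dimensional Projection Pursuit I: General Theory, arXiv:2608.29416.
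11. Levy, A.V. and Gómez, S. (1985), The Tunneling Method Applied to Global Optimization, in P.T. Boggs, R.H. Byrd and R.B. Schnabel (eds), *Numerical Optimization*, SIAM, pp. 213–244.
12. Li, G. and Wei, Y. (2022), A Non-Asymptotic Framework for Approximate Message Passing in Spiked Models, arXiv:2208.03313.
13. Marton, K. (1986), A Simple Proof of the Blowing-Up Lemma, *IEEE Transactions on Information Theory* 32: 445–446.
14. Montanari, A. (2019), Optimization of the Sherrington–Kirkpatrick Hamiltonian, in *Proceedings of FOCS 2019*.
15. Montanari, A. and Subag, E. (2026), Tight Lipschitz Hardness for Solving Random Polynomial Equations, arXiv:2611.28390.
16. Simchowitz, M., El Alaoui, A. and Recht, B. (2018), Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law, in *Proceedings of STOC 2018*.
17. Subag, E. (2017), The Complexity of Spherical p-Spin Models: A Second Moment Approach, *Annals of Probability* 45: 3385–3450.
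18. Subag, E. (2021), Following the Ground States of Full-RSB Spherical Spin Glasses, *Communications on Pure and Applied Mathematics* 74: 1021–1044.
19. Talagrand, M. (1996), Transportation Cost for Gaussian and Other Product Measures, *Geometric and Functional Analysis* 6: 587–600.
20. Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press, Cambridge.
21. Villani, C. (2009), *Optimal Transport: Old and New*, Springer, Berlin.
22. Xu, Z., Huang, H.-X., Pardalos, P.M. and Xu, C.-X. (2001), Filled Functions for Unconstrained Global Optimization, *Journal of Global Optimization* 20: 49–65.
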